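# Sub-Walsh Hadamard Sensing Matrices That Asymptotically Attain the Welch Bound Whenever $\min(n,p-n)\gg p^{2/3}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensing matrices formed by $n$ rows of the $p\times p$ Walsh Hadamard matrix have $\pm1$ entries and admit fast multiplication. Qi, He, Hung and Chien (2024) select such rows for arbitrary $n$, but their closed-form coherence guarantee does not tend to zero at a fixed sampling rate. Discrepancy theory gives better guarantees, and algebraic constructions approach the Welch lower bound for special values of $n$. We determine the optimal coherence asymptotically for every $n$ in a wide range. For each $\varepsilon>0$ there is a constant $C$ such that, whenever $p=2^m$ and $\min(n,p-n)\ge Cp^{2/3}$, some $n$ rows have coherence at most $1+\varepsilon$ times the Welch bound. For fixed $\varepsilon$, the rows can be found deterministically in time polynomial in $p$.

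**Keywords:** coding theory, coherence, compressed sensing, Hadamard matrix, supersaturated design, Welch bound

## 1. Introduction

Choosing measurements for compressed sensing is a problem in the design of experiments. An $n\times p$ matrix with $\pm1$ entries and $n<p$ is a two-level supersaturated design, and its quality depends on the correlations between its columns. One can minimize either their mean square or their largest absolute value (Booth and Cox, 1962). The second quantity is the coherence.

For submatrices of a Hadamard matrix the first problem is easy, since every choice of $n$ rows is optimal (Jones and Majumdar, 2014). The second depends strongly on the choice. Qi et al. (2024) recast it as a problem about punctured first-order Reed-Muller codes and proposed two back-elimination algorithms. Their Theorem 9, through its Corollary 10 and their Theorem 2, guarantees

$$\mu\le \frac{p-n}{3n}+\frac{m+1}{n},\qquad p=2^m. \tag{1}$$

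When $n/p$ is fixed, this bound has constant order, while the root mean square correlation has order $p^{-1/2}$.

We show that the two criteria can be optimized together asymptotically. If $\min(n,p-n)/p^{2/3}\to\infty$, the rows can be chosen so that the largest correlation is $1+o(1)$ times the root mean square correlation. No real or complex matrix of the same size does asymptotically better. There is no arithmetic condition on $n$ or $m$, and the sampling rate may be as small as a large constant times $p^{-1/3}$.

The main new step concerns these small sampling rates. We use a family of quadrics whose Fourier transforms carry a quadratic sign that does not depend on the frequency. This turns one design of bounded size into a large sparse design of nearly any prescribed cardinality.

## 2. Compressed Sensing

In compressed sensing, a sparse vector $x\in\mathbb R^p$ is recovered from $Ax$, where $A$ is an $n\times p$ matrix with columns $a_1,\dots,a_p$. The coherence of $A$ is

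$$\mu(A)=\max_{i\ne j}\frac{|a_i^\top a_j|}{\|a_i\|_2\|a_j\|_2}.$$

All vectors with fewer than $(1+1/\mu(A))/2$ nonzero entries can be recovered exactly (Eldar and Kutyniok, 2012). Welch (1974) proved that

$$\mu(A)\ge \mu_W(n,p):=\sqrt{\frac{p-n}{n(p-1)}}.$$

Earlier work on rows of the Walsh Hadamard matrix falls into two groups. The first controls the order of the coherence. For $n\le p/2$, random rows come within a factor $O(\sqrt{\log p})$ of $\mu_W$. The theorem of Spencer (1985) improves this factor to $O(\sqrt{\log(2p/n)})$. Dual BCH codes give a constant factor when $n$ is a power of two and at least a fixed power of $p$ (MacWilliams and Sloane, 1977). Thill and Hassibi (2015) use multiplicative subgroups, which requires $n\mid p-1$. Explicit small-bias sets (Alon et al., 1992; Ta-Shma, 2017; Hsieh et al., 2026) reach much smaller $n$, without aiming at the optimal constant.

The second group obtains the optimal constant at special sizes. Equality in the Welch bound holds exactly when the rows form a difference set (Xia et al., 2005). Apart from trivial cases, this requires $m$ even and $n=(p\pm\sqrt p)/2$ (Mann, 1965; Dillon, 1974). The theorem of Schmidt (2019) on balanced Boolean functions gives coherence $(1+o(1))\mu_W$ for $n=p/2$ and both parities of $m$. Graphs of vectorial bent functions give coherence $n^{-1/2}$ when $n$ is a power of four and $p^{2/3}\le n<p$ (McFarland, 1973; Nyberg, 1991). These last two results are the closest to ours.

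## 3. The Proposed Method

### 3.1 Walsh Hadamard Matrix and Fourier Coefficients

Index the rows and columns of the Walsh Hadamard matrix by $\mathbb F_2^m$, so that its entries are $(-1)^{x\cdot y}$. Let $H_S$ be the submatrix whose rows lie in $S\subseteq\mathbb F_2^m$, and put

$$\widehat S(\xi)=\sum_{x\in S}(-1)^{\xi\cdot x},\qquad \beta(S)=\max_{\xi\ne0}|\widehat S(\xi)|.$$

Columns $y$ and $y'$ have inner product $\widehat S(y+y')$. Thus $\mu(H_S)=\beta(S)/n$ when $|S|=n$, and it suffices to achieve

$$\beta(S)\le(1+\varepsilon)\sqrt{n(1-n/p)}. \tag{2}$$

A set and its complement have the same value of $\beta$, so we may assume $n\le p/2$.

We freely replace $\mathbb F_2^m$ by any binary vector space of dimension $m$. For a finite field $F$ of characteristic two, write $\psi(x)=(-1)^{\operatorname{Tr}x}$, where $\operatorname{Tr}$ is the absolute trace. The additive characters of $F$ are $x\mapsto\psi(ux)$, and $\psi(x^2)=\psi(x)$.

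### 3.2 Quadric Selection Algorithm

For $s,t\in F$, consider the quadric $z=xy+(sx+ty)^2$ in $F^3$. Its Fourier coefficient at $(u_1,u_2,\rho^2)$, with $\rho\ne0$, is

$$\sum_{x,y\in F}\psi\big(\rho^2xy+(u_1+\rho s)x+(u_2+\rho t)y\big)
=|F|\,\psi\Big(\frac{u_1u_2}{\rho^2}\Big)\psi\Big(\frac{u_2s+u_1t}{\rho}\Big)\psi(st), \tag{3}$$

because the sum over $x$ forces $y=(u_1+\rho s)/\rho^2$. Additive families of conics in characteristic two go back to the maximal arcs of Denniston (1969) and Mathon (2002).

The factor $\psi(st)$ in (3) does not depend on the frequency. We therefore seek a set of pairs $(s,t)$ on which $\psi(st)$ has nearly the smallest possible correlation with every character. We build it from an array whose size depends only on $\varepsilon$. Two further operations give the exact size: *padding* adds a small proportion of rows, and *lifting* raises the dimension at almost the same sampling rate.

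In the algorithm below, $L_0$ is a constant depending on $\varepsilon$. All parameters are specified in the proof of Theorem 1.

**Algorithm 1. Quadric Selection**

**Input** $n$ and $p=2^m$.

1. If $n>p/2$, solve the problem for $p-n$ and return the complement. Otherwise set $L=\log_2(p/n)$.
2. If $L\ge m/13$, take a union of quadrics (Proposition 7) and pad it (Lemma 8).
3. If $L_0\le L<m/13$, apply step 2 in dimension about $4L$ and lift the result (Lemma 9).
4. If $L<L_0$, find an optimal set in a fixed dimension by exhaustive search and lift it.

**Output** $H_S$ for the resulting set $S$.

## 4. Theoretical Analysis

We state the main result first and then its ingredients. The proofs are in Appendix A.

**Theorem 1** *For every $\varepsilon>0$ there is a constant $C$ with the following property. If $p=2^m$ and $n$ is an integer with $\min(n,p-n)\ge Cp^{2/3}$, then there is a set $S$ of exactly $n$ rows such that*

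$$\mu_W(n,p)\le\mu(H_S)\le(1+\varepsilon)\,\mu_W(n,p).$$

*For fixed $\varepsilon$, Algorithm 1 finds $S$ in deterministic time polynomial in $p$.*

The theorem gives the asymptotically sharp form of the minimum distance bounds of Qi et al. (2024) in this range. At low sampling rates it also allows any number of columns.

**Corollary 2** *For every $\varepsilon>0$ there is a constant $C$ such that the following hold.*

*(a) If $p=2^m$ and $\min(n,p-n)\ge Cp^{2/3}$, the first-order Reed-Muller code of length $p$ can be punctured to an $[n,m+1,d]$ code with*

$$d\ge\frac n2-\frac{1+\varepsilon}{2}\sqrt{\frac{n(p-n)}{p-1}}.$$

*With $\varepsilon=0$, the right side is an upper bound on the minimum distance of every binary code of length $n$ and size $2p$ that is closed under complementation.*

*(b) For all positive integers $n,p$ with $Cp^{2/3}\le n\le p/C$, some $n\times p$ matrix with $\pm1$ entries has coherence at most $(1+\varepsilon)\mu_W(n,p)$.*

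Call a function on a binary vector space a *unit polynomial of length $t$* if it is a sum of $t$ distinct characters with coefficients $\pm1$. By Parseval's identity its maximum modulus is at least $\sqrt t$. Bent functions give equality when $t$ is a power of four. The next lemma removes this restriction approximately.

**Lemma 3** *For every $\delta>0$ there is $\tau_0$ such that, for each real $\tau\ge\tau_0$, some unit polynomial has even length at least $\tau$ and maximum modulus at most $(1+\delta)\sqrt\tau$.*

We also use a standard consequence of Spencer's theorem, obtained by the dyadic rounding of Lovász et al. (1986). Throughout, $K$ denotes an absolute constant whose value may change.

**Lemma 4** *Let a finite set $X$ be partitioned into blocks. Let $\theta:X\to[0,1]$ have an integer sum on each block and total sum $\Theta$. Given $g_1,\dots,g_M:X\to[-1,1]$ with $M\ge|X|$, there is $Y\subseteq X$ such that $1_Y$ has the same block sums as $\theta$ and*

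$$\Big|\sum_{x\in X}(1_Y(x)-\theta(x))g_i(x)\Big|\le K(\Theta M)^{1/4}\qquad(1\le i\le M).$$

These lemmas yield the arrays. The case $\sigma=1$ below matches the sign $\psi(st)$ in (3), and the case $\sigma=0$ handles sampling rates bounded away from zero. For $s\in\mathbb F_2^{k+c}$, let $\bar s$ consist of its first $k$ coordinates.

**Proposition 5** *For every $\delta>0$, the following holds for all sufficiently large $k$. Let $\sigma,c\in\{0,1\}$ and $0\le\alpha\le1/2$, with $\alpha2^k$ an integer. There are sets $T_s\subseteq\mathbb F_2^k$, indexed by $s\in\mathbb F_2^{k+c}$ and each of size $\alpha2^k$, such that*

$$\Big|\sum_{s:\ \sigma\bar s\ne\xi}(-1)^{\eta\cdot s}\,\widehat{T_s}(\xi+\sigma\bar s)\Big|\le\big(\sqrt{\alpha(1-\alpha)}+\delta\big)2^{k+c/2} \tag{4}$$

*for all $\xi\in\mathbb F_2^k$ and $\eta\in\mathbb F_2^{k+c}$.*

The proof spreads each Fourier coefficient of a fixed function over many frequencies, separates the frequencies by a hypergraph matching, and then rounds. The same outline appears in the work of OpenAI (2026) on Littlewood polynomials, where the spreading uses real quadratic phases. Here it uses Lemma 3. Completing a structured construction by Spencer's theorem is also a step in Schmidt (2019).

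**Corollary 6** *For every $\delta>0$, all sufficiently large $p=2^m$ and every $0\le n\le p/2$, some $S\subseteq\mathbb F_2^m$ of size $n$ satisfies $\beta(S)\le\sqrt{n(1-n/p)}+\delta\sqrt p$.*

The error $\delta\sqrt p$ is too large when $n/p$ tends to zero. The quadrics replace it by a relative error.

**Proposition 7** *For every $0<\delta<1/2$ there is $C_1$ such that, if $p=2^m$ and $C_1p^{2/3}\le n\le\delta^2p/8$, some $S\subseteq\mathbb F_2^m$ satisfies*

$$(1-\delta^2)n\le|S|\le n,\qquad \beta(S)\le(1+8\delta)\sqrt n.$$

*For fixed $\delta$, it can be constructed in time polynomial in $p$.*

Padding and lifting are described by the next two lemmas. The main term in the second is the Maiorana-McFarland construction (McFarland, 1973), and its correction term is a partial spread (Dillon, 1974).

**Lemma 8** *Let $p=2^m$ be sufficiently large, let $S\subseteq\mathbb F_2^m$, and let $r\ge0$ be an integer with $|S|+r\le p^{12/13}$. In time polynomial in $p$ one can find $S'\supseteq S$ with*

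$$|S'|=|S|+r,\qquad \beta(S')\le\beta(S)+K(\sqrt r+p^{1/4}).$$

**Lemma 9** *Let $T$ be a proper subset of $\mathbb F_2^k$, and let $a\ge k\ge1$ and $0\le r<4^a$ be integers. There is an explicit $S\subseteq\mathbb F_2^{k+2a}$ with*

$$|S|=4^a|T|+r,\qquad \beta(S)\le2^a(\beta(T)+5).$$

## 5. Comparison with Existing Methods

Table 1 compares proved bounds on $\mu/\mu_W$. By complementation it is enough to consider $n\le p/2$.

| Method | Values of $n$ | Bound on $\mu/\mu_W$ |
|---|---|---|
| Qi et al. (2024), bound (1) | all | order $\sqrt p$ at a fixed rate |
| Random rows | all | $O(\sqrt{\log p})$ |
| Spencer (1985) | all | $O(\sqrt{\log(2p/n)})$ |
| Dual BCH codes | powers of two, $n\ge p^\gamma$ | $O_\gamma(1)$ |
| Thill and Hassibi (2015) | divisors of $p-1$ | $\sqrt{(p-1)/n}$ |
| Difference sets | $(p-\sqrt p)/2$, $m$ even | $1$ |
| Schmidt (2019) | $p/2$ | $1+o(1)$ |
| Vectorial bent functions | powers of four, $p^{2/3}\le n=o(p)$ | $1+o(1)$ |
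| **Theorem 1** | **all $n$ with $n/p^{2/3}\to\infty$** | $\mathbf{1+o(1)}$ |

Table 1: Coherence guarantees for $n$ rows of the Walsh Hadamard matrix

For example, let $n=\lfloor p^{\gamma}\rfloor$ for any real $\gamma\in(2/3,1)$. Bound (1) is then vacuous, and Spencer's theorem loses a factor of order $\sqrt{\log p}$. Theorem 1 shows that the optimal coherence is $(1+o(1))n^{-1/2}$.

## 6. Discussion

We have found the asymptotically optimal coherence of $n$ rows of the Walsh Hadamard matrix whenever $\min(n,p-n)/p^{2/3}\to\infty$.

Some lower bound on $n$ is necessary, as the fourth moment argument of Sidelnikov (1971) shows. Counting the trivial solutions of $x_1+x_2+x_3+x_4=0$ in $S$ gives $\sum_\xi\widehat S(\xi)^4\ge p(3n^2-2n)$. Parseval's identity gives $\sum_{\xi\neq0}\widehat S(\xi)^2=n(p-n)$. Hence

$$\beta(S)^2\,n(p-n)\ge p(3n^2-2n)-n^4.$$

For $4\le n\le\sqrt p$ this implies $\mu(H_S)\ge\sqrt{3/2}\,\mu_W$. We do not settle the range between $\sqrt p$ and $Cp^{2/3}$, and we do not claim that the exponent $2/3$ is optimal.

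The result is asymptotic. Our constant $C$ is very large, so the theorem does not improve the numerical tables of Qi et al. (2024). Unlike their row sets, ours need not be nested as $n$ varies. The deterministic padding step also costs far more than their $O(p^3)$ operations. Nested designs with the same guarantee, and constructions with moderate constants, are natural next problems.

## Appendix A. Proofs

We use three published results.

**Discrepancy** (Spencer, 1985, Theorem 7). If $A$ is an $M\times N$ matrix with entries in $[-1,1]$ and $N\le M$, then some $x\in\{\pm1\}^N$ has $\|Ax\|_\infty\le K\sqrt{N\log(2M/N)}$. In particular, $\|Ax\|_\infty\le K(NM)^{1/4}$.

**Matchings** (Pippenger and Spencer, 1989). For every integer $r\ge2$ and every $\gamma>0$ there is $\gamma'>0$ with the following property. Suppose that every vertex of an $r$-uniform hypergraph lies in exactly $D>0$ edges, and every two vertices lie in fewer than $\gamma'D$ common edges. Then the edges can be partitioned into at most $(1+\gamma)D$ matchings. In particular, some matching covers all but a fraction $\gamma$ of the vertices.

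**Weil's bound** (Lidl and Niederreiter, 1997, Theorem 5.38). If $F$ has characteristic two and $P\in F[x]$ has odd degree $d$, then $|\sum_{x\in F}\psi(P(x))|\le(d-1)\sqrt{|F|}$.

### Proof of Lemma 3

A product of unit polynomials in disjoint variables is a unit polynomial, and the lengths multiply. The identity

$$2(-1)^{ab}=1+(-1)^a+(-1)^b-(-1)^{a+b}$$

therefore shows that $2^r(-1)^{q(a,b)}$ is a unit polynomial of length $4^r$ whenever $q$ is a binary bilinear form of rank $r$.

Fix $h\ge2$. For $u\in\mathbb F_2^h$, let $M_u$ be the $h\times h$ matrix with diagonal entries $1+u_i$, ones immediately above the diagonal, and zeros elsewhere. Then $M_0$ is invertible. For $u\ne0$, the matrix $M_u$ is singular, while deleting its first column and last row leaves a triangular matrix with unit diagonal. Its rank is thus $h-1$.

For $a,b\in(\mathbb F_2^h)^{h-1}$ put $q_u(a,b)=\sum_{i=1}^{h-1}a_i^\top M_ub_i$. The rank of $q_u$ is $d=h(h-1)$ for $u=0$, and $d-h+1$ otherwise. Also $q_u=q_0+u\cdot g(a,b)$ for a map $g$ with values in $\mathbb F_2^h$. With a new variable $y\in\mathbb F_2^h$, define

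$$G(a,b,y)=2^d(-1)^{q_0(a,b)}-2^{d-h+1}\sum_{u\ne0}(-1)^{q_u(a,b)+u\cdot y}.$$

Different $u$ involve different characters of $y$. Hence $G$ is a unit polynomial of even length

$$N=4^d(1+\eta),\qquad \eta=4^{1-h}(2^h-1)\in[3\cdot2^{-h},1).$$

Summing over $u$ gives

$$G=2^d(-1)^{q_0}\big(1+2^{1-h}-2\cdot1_{\{y=g(a,b)\}}\big).$$

Consequently,

$$\|G\|_\infty^2\le4^d(1+2^{1-h})^2=4^d(1+\eta+8\cdot4^{-h})\le N(1+\eta^2).$$

Write $\tau=4^e\theta$ with $e$ an integer and $1\le\theta<4$. Let $r\ge0$ be the least integer with $(1+\eta)^r\ge\theta$. Then $r\le4/\eta$, so $e>dr$ when $\tau$ is large.

Multiply $r$ copies of $G$ and $e-dr$ copies of $2(-1)^{ab}$, all in disjoint variables. The product has even length $t=4^e(1+\eta)^r\in[\tau,(1+\eta)\tau]$. Its squared maximum modulus is at most $t(1+\eta^2)^r\le\exp(5\eta)\tau$. It remains to choose $h$ so large that $\exp(5\eta)\le(1+\delta)^2$. ∎

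### Proof of Lemma 4

Suppose first that all values of $\theta$ are multiples of $2^{-I}$. We round in stages $i=I,\dots,1$.

At stage $i$, each block contains an even number of points whose current value is an odd multiple of $2^{-i}$. Pair these points within blocks. There are at most $\min(M,2^i\Theta)$ pairs. Apply Spencer's theorem to the matrix with a column $\big((g_l(x)-g_l(x'))/2\big)_{l\le M}$ for each pair $(x,x')$. According to the resulting sign, change the values of the pair by $\pm2^{-i}(1,-1)$.

The values stay in $[0,1]$ and become multiples of $2^{1-i}$, and the block sums are preserved. Each sum against a test function changes by at most $K2^{-i}(2^i\Theta M)^{1/4}$. Summing over $i$ proves the bound.

In general, the functions $X\to[0,1]$ with the given block sums form a polytope with $0/1$ vertices, so dyadic points are dense in it. Since there are finitely many sets $Y$, the bound passes to the limit. ∎

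### Proof of Proposition 5

Fix a small $\delta_1>0$ that is a negative power of two. Round $\alpha$ down to a multiple $\alpha_1$ of $\delta_1$. There are finitely many triples $(\alpha_1,\sigma,c)$, so we may fix one. If $\alpha_1=0$, put $U_s=\varnothing$ for every $s$ and go to Step 4. Otherwise let $v=\alpha_1(1-\alpha_1)>0$.

*Step 1: a finite model.* For large $j$, apply Lemma 4 to the constant function $\alpha_1$ on $\mathbb F_2^j$, with one block and the characters as test functions. We obtain a set $\Phi\subseteq\mathbb F_2^j$ of density $\alpha_1$ whose coefficients $a_\kappa=2^{-j}\widehat\Phi(\kappa)$ satisfy $|a_\kappa|\le K2^{-j/2}$ for $\kappa\ne0$. Put

$$\mathcal K=\{\kappa\ne0:a_\kappa\ne0\},\qquad \tau_\kappa=2^cv/a_\kappa^2\quad(\kappa\in\mathcal K).$$

Parseval's identity gives $\sum_{\kappa\in\mathcal K}1/\tau_\kappa=2^{-c}$.

Fix $j$ so large that Lemma 3, with tolerance $\delta_1$, applies to every $\tau_\kappa$. It gives binary spaces $E_\kappa$, subsets $P_\kappa\subseteq E_\kappa$ of even size at least $\tau_\kappa$, and signs $\omega_\kappa:P_\kappa\to\{\pm1\}$ with

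$$\Big|\sum_{x\in P_\kappa}\omega_\kappa(x)(-1)^{\ell(x)}\Big|\le(1+\delta_1)\sqrt{\tau_\kappa} \tag{5}$$

for every linear form $\ell$ on $E_\kappa$.

Let $Z=\prod_{\kappa\in\mathcal K}P_\kappa$. Form a binary space $W$ from $\bigoplus_\kappa E_\kappa$ by adjoining independent vectors $e_*$ and $g_{\lambda,y}$, where

$$0\ne\lambda\in\mathbb F_2^j,\qquad y\in\prod_{\kappa\in\mathcal K:\ \lambda\cdot\kappa=0}P_\kappa.$$

For $z\in Z$, write $g_\lambda(z)=g_{\lambda,y}$, where $y$ is the corresponding restriction of $z$. For each $\kappa\in\mathcal K$ choose $\lambda_\kappa$ with $\lambda_\kappa\cdot\kappa=1$. Define

$$\begin{aligned}
s(z)&=e_*+\sum_{\kappa\in\mathcal K}z_\kappa,\\
h_z(\kappa)&=\sigma\sum_{\kappa'\in\mathcal K}(\lambda_{\kappa'}\cdot\kappa)z_{\kappa'}+\sum_{\lambda\ne0}(\lambda\cdot\kappa)g_\lambda(z)&&(\kappa\in\mathbb F_2^j),\\
r_\kappa(z)&=\sigma s(z)+h_z(\kappa)&&(\kappa\in\mathcal K).
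\end{aligned}$$

The map $h_z$ is linear and injective. We claim that

$$r_\kappa(z)=r_{\kappa'}(z')\iff \kappa=\kappa'\text{ and }z,z'\text{ agree outside coordinate }\kappa. \tag{6}$$

The coefficient of $z_\kappa$ in $r_\kappa(z)$ is $\sigma(1+\lambda_\kappa\cdot\kappa)=0$. The vectors $g_\lambda(z)$ that occur have $\lambda\cdot\kappa=1$, so they do not depend on $z_\kappa$ either. This proves one direction.

Conversely, the set of $\lambda$ occurring in $r_\kappa(z)$ determines $\kappa$. For any other $\kappa''\in\mathcal K$, some $\lambda$ satisfies $\lambda\cdot\kappa=1$ and $\lambda\cdot\kappa''=0$. The vector $g_\lambda(z)$ then determines $z_{\kappa''}$. This proves (6).

The sets $\mathcal C=\{s(z)\}$ and $\mathcal R=\{r_\kappa(z)\}$ are disjoint and do not contain zero. By (6),

$$|\mathcal C|=|Z|,\qquad |\mathcal R|=\sum_{\kappa\in\mathcal K}\frac{|Z|}{|P_\kappa|}\le2^{-c}|Z|.$$

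Since $|Z|$ is even, we can adjoin new independent vectors to $W$ and $\mathcal R$ until $|\mathcal R|=2^{-c}|\mathcal C|$. Nothing so far depends on $k$.

*Step 2: packing copies of the model.* Call a linear map $\Lambda:W\to\mathbb F_2^{k+c}$ admissible if the map $\bar\Lambda$ given by its first $k$ coordinates is injective. Consider the hypergraph whose vertex set is the disjoint union

$$\{s\in\mathbb F_2^{k+c}:\bar s\ne0\}\ \sqcup\ (\mathbb F_2^k\setminus\{0\}),$$

and whose edges are the sets $\Lambda(\mathcal C)\sqcup\bar\Lambda(\mathcal R)$ for admissible $\Lambda$.

The invertible linear maps preserving the kernel of $s\mapsto\bar s$ act transitively on the admissible maps, and they act compatibly on the edges. A uniformly random admissible map therefore gives a uniformly random edge. Every vertex belongs to this edge with probability

$$\frac{|\mathcal C|}{2^c(2^k-1)}=\frac{|\mathcal R|}{2^k-1}.$$

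Distinct nonzero binary vectors are linearly independent. Hence two given vertices both belong to the edge with probability at most

$$\frac{|\mathcal C\cup\mathcal R|^2}{(2^k-1)(2^k-2)}.$$

The matching theorem thus applies for large $k$. It gives a family of admissible maps for which the sets $\bar\Lambda(\mathcal R)$ are pairwise disjoint, and the sets $\Lambda(\mathcal C)$ are pairwise disjoint and cover all but a fraction $\delta_1$ of $\mathbb F_2^{k+c}$.

*Step 3: a partial array.* Put $U_s=\varnothing$ if $s$ is not covered. Otherwise $s=\Lambda(s(z))$ for a unique $\Lambda$ in the family and a unique $z\in Z$. Let $A_s:\mathbb F_2^k\to\mathbb F_2^j$ be the transpose of $\bar\Lambda h_z$, which is surjective. Set

$$o(z)=\sum_{\kappa:\ \omega_\kappa(z_\kappa)=-1}\lambda_\kappa,\qquad U_s=\{t:A_st+o(z)\in\Phi\}.$$

Then $|U_s|=\alpha_12^k$. The only nonzero Fourier coefficients of $U_s$ at nonzero frequencies are

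$$\widehat{U_s}\big(\bar\Lambda h_z(\kappa)\big)=2^ka_\kappa(-1)^{\kappa\cdot o(z)}\qquad(\kappa\in\mathcal K).$$

Consider the sum in (4) with $U_s$ in place of $T_s$. A nonzero term requires $\xi=\bar\Lambda(r_\kappa(z))$. By Step 2 and (6), $\xi$ determines $\Lambda$, $\kappa$ and all coordinates of $z$ except $z_\kappa$, which ranges freely over $P_\kappa$.

As $z_\kappa$ varies, $(-1)^{\kappa\cdot o(z)}$ is a fixed sign times $\omega_\kappa(z_\kappa)$, and $\eta\cdot\Lambda(s(z))$ is an affine function of $z_\kappa$. By (5), the sum has modulus at most

$$2^k|a_\kappa|(1+\delta_1)\sqrt{\tau_\kappa}=(1+\delta_1)\sqrt v\,2^{k+c/2}. \tag{7}$$

*Step 4: completing the array.* Let $M=2^{2k+c}$ and $X=\{(s,t):t\notin U_s\}$, with one block for each $s$. Let $\theta$ be constant on each block, with block sum $\alpha2^k-|U_s|$. Its total is at most $2\delta_1M$. On blocks with $U_s\neq\varnothing$, its value is $\theta_0=(\alpha-\alpha_1)/(1-\alpha_1)$.

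Apply Lemma 4 with the $M$ test functions

$$g_{\xi,\eta}(s,t)=1_{\{\sigma\bar s\ne\xi\}}(-1)^{\eta\cdot s+(\xi+\sigma\bar s)\cdot t}.$$

Adding the selected points to the $U_s$ gives sets $T_s$ of size $\alpha2^k$.

For fixed $s$, each test function sums to zero over $t\in\mathbb F_2^k$. The sum in (4) therefore equals $1-\theta_0$ times the corresponding sum for the $U_s$, up to an error of at most $K\delta_1^{1/4}\sqrt M$. The sum for the $U_s$ is zero if $\alpha_1=0$, and is bounded by (7) otherwise. Since $\alpha_1(1-\alpha_1)\le\alpha(1-\alpha)$, a sufficiently small $\delta_1$ gives (4). ∎

### Proof of Corollary 6

Write $m=2k+c$ with $c\in\{0,1\}$, and round $n/p$ down to a multiple $\alpha$ of $2^{-k}$. Apply Proposition 5 with $\sigma=0$ and tolerance $\delta/2$. Let $S_0=\{(s,t):t\in T_s\}$.

For $\xi\ne0$, inequality (4) bounds $\widehat{S_0}(\eta,\xi)$. For $\xi=0$ and $\eta\ne0$, this coefficient vanishes because the $T_s$ have equal size. Thus $\beta(S_0)\le\sqrt{n(1-n/p)}+\delta\sqrt p/2$.

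There remain $r=n-|S_0|\le2\sqrt p$ points to add. Apply Lemma 4 on the complement of $S_0$, with one block, the constant weight $\theta=r/(p-|S_0|)$, and all characters as test functions. The enlarged set $S$ satisfies $\beta(S)\le(1-\theta)\beta(S_0)+Kp^{3/8}$, which suffices for large $p$. ∎

### Proof of Proposition 7

*Parameters.* Fix $k$ with $2^k\ge4\delta^{-4}$ for which Proposition 5 holds with tolerance $\delta^2$. Set $C_1=4^{k+1}$. Choose the integer $e$ with

$$\delta^2/4\le n/4^e<\delta^2,$$

and round $n/4^e$ down to a multiple $\alpha$ of $2^{-k}$. Then $(1-\delta^2)n\le\alpha4^e\le n$. Put

$$b=\lfloor(m-e)/2\rfloor,\qquad l=m-e-2b\in\{0,1\},\qquad j=e-b-k.$$

From $4^e\ge n\ge C_1p^{2/3}$ we get $3e\ge m+3k+3$, so $j\ge1\ge l$. From $4^e\le4n/\delta^2\le p/2$ we get $2b\ge e$, so $k+j\le b$.

*Construction.* Let $F$ be the field of order $q=2^b$. Choose a basis of $F$ and its dual basis for the trace form. Let $V$ and $V'$ be the spans of their first $k+j$ vectors, respectively. In these coordinates write $s=(s_0,s_1)\in V$ and $t=(t_0,t_1)\in V'$, with $s_0,t_0\in\mathbb F_2^k$. Then

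$$\operatorname{Tr}(st)=s_0\cdot t_0+s_1\cdot t_1.$$

Take the sets $T_{s_0}$ from Proposition 5 with $\sigma=1$ and $c=0$. Let $w(t)$ consist of the first $l$ coordinates of $t_1$. Let $f$ be the multiplicity function of the points

$$\big(x,\ y,\ xy+(sx+ty)^2,\ s,\ w(t)\big),\qquad x,y\in F,\quad s\in V,\quad t\in V',\quad t_0\in T_{s_0}. \tag{8}$$

They lie in $F^3\times V\times\mathbb F_2^l$, which has dimension $3b+k+j+l=m$. Their number, with multiplicity, is $q^2\alpha4^{k+j}=\alpha4^e$.

*Fourier coefficients.* Consider a nontrivial character whose component on $F^3$ has frequency $(u_1,u_2,\rho^2)$. Every tuple $(x,y,s,w)$ occurs in (8) exactly $\nu=\alpha2^{k+j-l}$ times. Hence the Fourier coefficient of $f$ is zero if $\rho=0$.

If $\rho\ne0$, identity (3) shows that the coefficient is

$$\pm q\sum_{s,t:\ t_0\in T_{s_0}}(-1)^{s_0\cdot t_0+s_1\cdot t_1+\eta_0\cdot s_0+\eta_1\cdot s_1+\xi_0\cdot t_0+\xi_1\cdot t_1}$$

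for some vectors $\eta_0,\eta_1,\xi_0,\xi_1$. The sum over $(s_1,t_1)$ is $\pm2^j$. The remaining sum is

$$\sum_{s_0}(-1)^{\eta_0\cdot s_0}\widehat{T_{s_0}}(\xi_0+s_0).$$

Its term $s_0=\xi_0$ has modulus $\alpha2^k$, and (4) bounds the sum of the other terms. Thus every nontrivial coefficient of $f$ has modulus at most

$$2^e(\sqrt\alpha+\delta^2+\alpha).$$

*Removing repetitions.* If $y\ne0$, the point (8) determines $x,y,s$ and then $t$, so it occurs once. The points with $y=0$ are $(x,0,(sx)^2,s,w)$, each with multiplicity $\nu\le q$. Fix a set $B\subseteq F$ of size $\nu$, and replace the copies of each such point by

$$(x,0,(sx)^2+\zeta,s,w),\qquad \zeta\in B.$$

The result is a set $S$ of size $\alpha4^e$. Coefficients with $\rho=0$ are unchanged.

For $\rho\ne0$, consider the contribution of the layer $y=0$, either before or after the replacement. The sum over $x$ vanishes unless $\rho s=u_1$, which holds for at most one $s$. The contribution therefore has modulus at most $q2^l\nu=\alpha2^e$. Using $\alpha<\delta^2$ and $2^e\le2\sqrt n/\delta$, we conclude that

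$$\beta(S)\le2^e(\sqrt\alpha+\delta^2+3\alpha)\le\sqrt n+4\delta^22^e\le(1+8\delta)\sqrt n.$$

The array can be found by a search whose size depends only on $\delta$. The rest of the construction is explicit. ∎

### Proof of Lemma 8

If $r<2p^{1/4}$, add any $r$ new points. Otherwise let $i=\lfloor\log_2r\rfloor\ge m/4$, and let $F$ be the field of order $2^i$. Identify $\mathbb F_2^m$ with $F\times\mathbb F_2^{m-i}$, and fix a linear surjection $\pi:F^3\to\mathbb F_2^{m-i}$.

Form $P_1,P_2,P_3$ by adding independent, uniformly random polynomials of degree less than $28$ to $x^{29},x^{31},x^{33}$, respectively. Put

$$\Gamma(x)=\big(x,\pi(P_1(x),P_2(x),P_3(x))\big),\qquad R=\Gamma(F).$$

A nontrivial character pulls back to $\psi(ux+\sum_av_aP_a(x))$, where $u,v_1,v_2,v_3$ are not all zero. The polynomial has odd degree at most $33$. Weil's bound gives $\beta(R)\le32\cdot2^{i/2}$ for every outcome.

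The points $\Gamma(x)$ are $28$-wise independent, and each is uniform on $\{x\}\times\mathbb F_2^{m-i}$. For fixed $\xi$, let $X_x=1_S(\Gamma(x))(-1)^{\xi\cdot\Gamma(x)}$. Then

$$\sum_x\mathbb EX_x=2^{i-m}\widehat S(\xi),\qquad \sum_x\operatorname{Var}X_x\le2^{i-m}|S|\le v:=2^ip^{-1/13}.$$

Expand the $28$th power of $\sum_x(X_x-\mathbb EX_x)$ and take expectations. Only terms in which every index occurs at least twice survive. Since $|X_x|\le1$ and $v\ge1$, this moment is at most $Kv^{14}$. By Markov's inequality, the bound

$$\big|\widehat{R\cap S}(\xi)-2^{i-m}\widehat S(\xi)\big|\le2^{i/2} \tag{9}$$

fails with probability at most $Kp^{-14/13}$. For large $p$, some outcome therefore satisfies (9) for all $p$ values of $\xi$. We can find it by testing the at most $p^{84}$ outcomes.

At $\xi=0$, inequality (9) gives $|R\cap S|\le v+2^{i/2}\le2^{i-1}$. So passing to $S\cup R$ adds between $r/4$ and $r$ points. At $\xi\ne0$, it gives

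$$\beta(S\cup R)\le(1-2^{i-m})\beta(S)+33\sqrt r.$$

Repeat with the enlarged set until fewer than $2p^{1/4}$ points are missing, and then add these arbitrarily. The number of missing points decreases geometrically, so the errors sum to at most $K(\sqrt r+p^{1/4})$. ∎

### Proof of Lemma 9

Let $F$ have order $q=2^a$, let $\pi:F\to\mathbb F_2^k$ be a linear surjection, and choose $z_0\notin T$. Write $r=gq+r'$ with $0\le g,r'<q$.

Take $g$ distinct lines $x=\theta y$ in $F^2$, and enlarge their union to a set $B$ of size $r$. The lines meet only at the origin. Hence $1_B$ differs from the sum of their indicator functions by at most $3q$ in $\ell_1$-norm. Define

$$S=\{(x,y,z+\pi(xy)):x,y\in F,\ z\in T\}\ \cup\ \{(x,y,z_0+\pi(xy)):(x,y)\in B\}.$$

The union is disjoint and has the required size.

A nontrivial character has the form $\psi(u_1x+u_2y)(-1)^{\xi\cdot z}$. Write $(-1)^{\xi\cdot\pi(t)}=\psi(vt)$, so that $v=0$ exactly when $\xi=0$. The first part of $S$ contributes $\pm q\widehat T(\xi)$ if $\xi\ne0$, and zero otherwise.

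On the line of slope $\theta$, the character sum is, up to sign,

$$\sum_y\psi\big(v\theta y^2+(u_1\theta+u_2)y\big)=q\cdot1_{\{v\theta=(u_1\theta+u_2)^2\}}.$$

Since $(u_1,u_2,v)\ne0$, at most two slopes satisfy this equation. The second part of $S$ thus contributes at most $2q+3q$ in modulus. ∎

### Proof of Theorem 1

The lower bound is Welch's. For the upper bound, assume $\varepsilon<1$ and $n\le p/2$. We prove (2). The hypothesis implies $p\ge(2C)^3$, so increasing $C$ makes $m$ as large as needed.

First apply Proposition 7 with $\delta$ a sufficiently small constant multiple of $\varepsilon$. Then add the missing $r\le\delta^2n$ points by Lemma 8. Since $p^{1/4}=o(\sqrt n)$ for $n\geq p^{2/3}$, we obtain, for all large $m$,

$$C_1p^{2/3}\le n\le p^{12/13}\quad\Longrightarrow\quad\text{a set $S$ of size $n$ with }\beta(S)\le(1+\varepsilon/4)\sqrt n. \tag{10}$$

Let $L=\log_2(p/n)$, and let $L_0\ge6$ be a large constant depending on $\varepsilon$.

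*Case 1: $L\ge m/13$.* For $C\ge C_1$, statement (10) applies. It gives (2) because $n/p\le p^{-1/13}$ is small.

*Case 2: $L_0\le L<m/13$.* Choose the integer $m'\in[4L,4L+2)$ with $m'\equiv m\pmod2$. Set

$$p'=2^{m'},\qquad a=(m-m')/2,\qquad n'=\lfloor n/4^a\rfloor. \tag{11}$$

We have $3m'<12L+6\le13L<m$, so $a\ge m'$. Moreover, $n'=\lfloor2^{m'-L}\rfloor$ lies between $(p')^{3/4}-1$ and $(p')^{12/13}$.

If $L_0$ is large enough, (10) gives a set $T\subseteq\mathbb F_2^{m'}$ of size $n'$. Lemma 9, with $r=n-4^an'$, gives a set $S$ of size $n$ with

$$\beta(S)\le\big(1+\varepsilon/4+5/\sqrt{n'}\big)\sqrt n.$$

Here $n'\ge2^{3L_0}-1$ and $n/p\le2^{-L_0}$. Thus (2) holds for sufficiently large $L_0$, which we now fix.

*Case 3: $L<L_0$.* Let $\delta'=\varepsilon2^{-(L_0+3)/2}$. Choose $m_0$ so large that $5\cdot2^{-m_0/2}\le\delta'$ and Corollary 6 holds with tolerance $\delta'$ in all dimensions at least $m_0$. Take $m'\in\{m_0,m_0+1\}$ with the parity of $m$, and use the notation (11). For large $C$ we have $a\ge m'$.

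Find a set $T\subseteq\mathbb F_2^{m'}$ of size $n'$ that minimizes $\beta$, and lift it by Lemma 9 to a set $S$ of size $n$. Since $n'/p'\le n/p\le1/2$, Corollary 6 gives

$$\beta(S)\le\sqrt{n(1-n/p)}+2\delta'\sqrt p.$$

This implies (2), because $n(1-n/p)\ge2^{-L_0-1}p$.

Apart from searches whose size depends only on $\varepsilon$, every step takes time polynomial in $p$. ∎

### Proof of Corollary 2

(a) Restrict all affine functions on $\mathbb F_2^m$ to the set $S$ of Theorem 1. The nonconstant functions have weights $(n\pm\widehat S(\xi))/2$ with $\xi\ne0$. For large $C$ we have $\beta(S)<n$, so the code has dimension $m+1$ and minimum distance $(n-\beta(S))/2$. This is the correspondence in Theorem 2 of Qi et al. (2024).

For the upper bound, take one word from each complementary pair and convert it to a $\pm1$ vector. The resulting $p$ vectors have coherence at most $1-2d/n$, so the Welch bound applies.

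(b) Apply Theorem 1 with tolerance $\varepsilon/2$ and the power of two in $[p,2p)$, and keep any $p$ columns. The coherence is at most $(1+\varepsilon/2)/\sqrt n$. Since $\mu_W(n,p)\ge\sqrt{(1-1/C)/n}$, a sufficiently large $C$ completes the proof. ∎
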